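# The Price of Total Anarchy on Links of Different Speeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Hajiaghayi, Ligett and Roth showed that regret minimization often guarantees as much as Nash equilibrium does. Their one exception, the makespan on identical parallel links, disappears when the social cost is the largest average latency of any job. We show that this positive result fails once the links have different speeds. For weighted jobs on $n$ such links with linear latencies, the price of total anarchy for the largest average job latency is $(1+o(1))n^{1/3}$. If the players have no *internal* regret, the price is $(1+o(1))\ln n/\ln\ln n$, which matches the price of anarchy including its leading constant.

We also bound how much the regret assumption must be strengthened. If each player divides her actions into $q\le \ln n/(8\ln\ln n)$ parts and has no regret on each part, then the price is $n^{\Theta(1/q)}$, up to constant factors, under the best choice of parts. For the makespan, the price of total anarchy is unbounded already on three links of arbitrary speeds, while the absence of internal regret gives $\Theta(\sqrt n)$.

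## 1 Introduction

A bound on the price of anarchy describes a system that has reached a Nash equilibrium. Blum et al. [3] asked whether such bounds survive when the players merely do as well as their best fixed action in hindsight. They called the resulting worst-case ratio the *price of total anarchy*, and proved that it equals the price of anarchy in several classes of games.

They found a gap in just one setting. On $n$ identical parallel links, regret-minimizing play can have makespan $\Omega(\sqrt n)$ times the optimum. They traced this to the objective: the makespan is a maximum over links in each round, whereas a player cares about her latency averaged over rounds. In their example the jobs take turns suffering, and each does well on average. Indeed, if the social cost is the largest average latency of a job, the price of total anarchy is at most 2 [3, footnote 5].

This suggests that regret minimization protects each individual job about as well as equilibrium does. We show that this is false in the full model of Koutsoupias and Papadimitriou [14], where links have speeds. A single job can pay $\lfloor n^{1/3}\rfloor$ times the optimal makespan in every round although nobody has regret. In a Nash equilibrium she would pay at most $O(\log n/\log\log n)$ times the optimum.

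The cause is that a player can earn negative regret on some links and spend it on others. Small jobs earn it by avoiding one another on slow links. They spend it by congesting the fast links that large jobs depend on.

### 1.1 Regret on parts of the action set

One remedy is to keep separate accounts. Let each player divide the links into $q$ parts. For each part, require that she have no regret, against any fixed link, over the rounds in which she used that part. The case $q=1$ is the external regret assumed in [3], and $q=n$ is internal regret. All of these guarantees are efficiently achievable, since internal regret can be minimized efficiently [4].

One might hope that a few parts, such as "fast" and "slow", would restore the Nash bound. We prove that $\Theta(\log n/\log\log n)$ parts are necessary and sufficient.

### 1.2 Related work: Price of anarchy

Czumaj and Vöcking [7] determined the price of anarchy on links of different speeds, also called *related* links. It is $\Theta(\log n/\log\log n)$ for the largest expected latency and $\Theta(\log n/\log\log\log n)$ for the expected makespan. Feldmann et al. [10] refined the bounds for pure equilibria. With only two speeds, the pure price of anarchy is 3 [8]. On identical links where each job may use only some links, the pure price of anarchy is $\Theta(\log n/\log\log n)$ [2].

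Roughgarden [16] showed that bounds proved by a smoothness argument extend to regret minimizers. Our lower bounds show that no argument can extend the bounds of [7] in this way. As in [3], they concern worst-case regret-minimizing play. Particular algorithms can do much better than the worst case [13].

### 1.3 Related work: Correlated equilibria

Play without external regret approaches the set of coarse correlated equilibria, and play without internal regret approaches the set of correlated equilibria [11]. Bradonjić et al. [5] compare the worst correlated equilibrium with the worst Nash equilibrium. Gaps in efficiency between correlated and coarse correlated equilibria are known for splittable congestion games [17] and for first-price auctions [9], where the gap is a constant factor. The gaps we find are exponential for one objective and unbounded for the other.

Coarse correlated equilibria are known to admit dominated actions [15, 18], and our three-link example uses this. The device of letting players take turns in a crowd comes from [3]. Regret on parts is a special case of $\Phi$-regret [12]; see [6] for a different notion between external and internal regret.

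### 1.4 Our results

The table gives the worst ratio of social cost to optimal makespan. The Nash column was known. We prove the upper and lower bounds in the other two columns.

| Links and social cost | Nash equilibrium | No internal regret | No external regret |
|---|---|---|---|
| Related, job latency | $(1+o(1))\frac{\ln n}{\ln\ln n}$ | $(1+o(1))\frac{\ln n}{\ln\ln n}$ | $(1+o(1))n^{1/3}$ |
| Related, makespan | $\Theta\big(\frac{\log n}{\log\log\log n}\big)$ | $\Theta(\sqrt n)$ | unbounded for $n\ge3$ |
| Restricted identical, job latency | $\Theta\big(\frac{\log n}{\log\log n}\big)$ (pure) | $\Theta(n^{1/3})$ | $\Theta(\sqrt n)$ |

To our knowledge, the best previous lower bounds in the last two columns were the Nash bounds for job latency and the $\Omega(\sqrt n)$ bound for makespan on identical links.

In Section 3 we prove the first row. We also show that with $q\ge2$ parts the price lies between $n^{1/(8q)}/(64\sqrt q)$ and $O(q+\sqrt q\,n^{1/(2q-2)})$. The lower bound holds even if every player receives her own partition, chosen with full knowledge of the game. Sections 4 and 5 prove the other two rows.

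## 2 Preliminaries

There are $n\ge2$ links with speeds $\pi_1\ge\dots\ge\pi_n>0$, and finitely many players (jobs) with weights $w_i>0$. In a profile $A$, player $i$ chooses a link $a_i$. Link $e$ has load $l_e=\sum_{i:a_i=e}w_i$ and latency $x_e=l_e/\pi_e$. Player $i$ pays $\alpha_i(A)=x_{a_i}$, and would pay $\alpha_i(A\oplus e)$ if she alone moved to $e$.

For a set $J$ of links we write $\pi(J)=\sum_{e\in J}\pi_e$, and we let $\Pi$ be the total speed of all links. As in [7], **OPT** is the smallest makespan $\max_e x_e$ of any profile.

**Definition 2.1.** *Give each player $i$ a partition $\mathcal P_i$ of the links. A distribution over profiles is* stable *for these partitions if, for every player $i$, part $P\in\mathcal P_i$ and link $e$,*
$$E\big[\mathbf 1\{a_i\in P\}\,(\alpha_i(A)-\alpha_i(A\oplus e))\big]\le0. \tag{1}$$
*It has* no external regret *if it is stable for the one-part partitions, and* no internal regret *if it is stable for the partitions into single links.*

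Summing (1) over the parts shows that every stable distribution has no external regret.

Stable distributions are exactly the long-run outcomes of the corresponding regret minimizers. If the average regret on each part vanishes, every limit point of the time-averaged play satisfies (1). Conversely, given a stable distribution, fix a sequence of profiles whose frequencies converge to it. Let each player follow the sequence until someone departs from it, and then switch to an algorithm that minimizes internal regret. This rule has vanishing regret on each part against any opponents.

The *job latency* social cost of a distribution is $\gamma=\max_iE[\alpha_i]$. Its *makespan* social cost is $E[\max_e x_e]$.

**Definition 2.2.** *The price of total anarchy with $q$ parts is*
$$\mathrm{PoTA}_q(n)=\sup_{\text{games on $n$ links}}\ \ \min_{(\mathcal P_i):\,|\mathcal P_i|\le q}\ \ \max_{\text{stable distributions}}\ \frac{\gamma}{\mathbf{OPT}}.$$

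Thus $\mathrm{PoTA}_1(n)$ is the price of total anarchy, and $\mathrm{PoTA}_n(n)$ is the price under no internal regret. A lower bound construction may use fewer than $n$ links, since we can add links so slow that no player wants them.

In all upper bounds we scale the weights so that $\mathbf{OPT}=1$. An optimal profile $(\sigma_i)$ then has $w_i\le\pi_{\sigma_i}$, and puts load at most $\pi_e$ on each link $e$. This gives the following.

**Property 2.3.** *Every weight is at most $\pi_1$, and the total weight is at most $\Pi$. For every $\theta$, the total weight of the jobs heavier than $\theta$ is at most the total speed of the links faster than $\theta$.*

For a nonempty set $J$ of links, let $U_J=\sum_{e\in J}l_e/\pi(J)$ be its speed-weighted average latency, and let $v_J=\pi(J)/|J|$ be its average speed. We have $\alpha_i(A\oplus e)\le x_e+w_i/\pi_e$. Averaging (1) over $e\in J$ with weights $\pi_e/\pi(J)$ therefore shows that, whenever $I$ is a union of parts of $\mathcal P_i$,
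$$E[\mathbf 1\{a_i\in I\}\,\alpha_i]\le E\big[\mathbf 1\{a_i\in I\}\,(U_J+w_i/v_J)\big]. \tag{2}$$

## 3 Related links with job latency social cost

### 3.1 Price of anarchy

We recall the Nash lower bound, using a variant of the construction in [7], because we will need its leading constant.

**Proposition 3.1** ([7, 10]). *There are games with a pure Nash equilibrium in which $\gamma/\mathbf{OPT}\ge(1-o(1))\ln n/\ln\ln n$.*

*Proof.* For $0\le r\le K$, class $r$ has $n_r=2^{K-r}K!/r!$ links of speed $2^r$. Each carries $2r$ jobs of weight $2^{r-1}$, and so has latency $r$. A job moving from class $r$ to class $t$ would pay $t+2^{r-1-t}\ge r$, so this is an equilibrium.

Since $2rn_r=n_{r-1}$, the jobs on class $r$ could each have their own link in class $r-1$. Hence $\mathbf{OPT}\le1$, while $\gamma=K$. There are at most $2^{K+1}K!$ links. ∎

### 3.2 Price of total anarchy

**Theorem 3.2.** $\lfloor n^{1/3}\rfloor\le\mathrm{PoTA}_1(n)\le(1+o(1))n^{1/3}$. *The lower bound holds even if all links but one are identical and all jobs but one are identical.*

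*Proof.* Let $K=\lfloor n^{1/3}\rfloor$ and $m=n-1$. The lower bound is trivial for $K=1$, so assume $K\ge2$. Take one link of speed $K$, $m$ links of speed 1, one job of weight $K$, and $m$ jobs of weight 1. Then $\mathbf{OPT}=1$.

The large job always uses the fast link. A uniformly random set of $h=K(K-1)$ unit jobs joins her, and the other unit jobs take distinct slow links uniformly at random. The fast link always has latency $K$. The large job would pay at least $K$ anywhere else, so she has no regret.

A unit job pays $1+(K-1)h/m\le K$ in expectation. On the fast link she would pay at least $K$. On a fixed slow link she would pay
$$1+\frac{m-h}{m}\cdot\frac{m-1}{m}\ \ge\ 1+\frac{m-h-1}{m}.$$
So she has no regret provided $Kh+1\le m$. This holds because $K^3-K^2+2\le n$. Hence $\gamma=K$.

For the upper bound, take any distribution with no external regret, and now set
$$K=\min_e\big(E[x_e]+\pi_1/\pi_e\big).$$
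Since $w_i\le\pi_1$, we have $\gamma\le K$. We may assume that $K\ge n^{1/3}$ and that $n$ is large. Scale all weights and speeds by a common factor so that $\pi_1=K$. Then
$$E[x_e]\ge K(1-1/\pi_e)\quad\text{for every }e. \tag{3}$$
Let $u=\sum_iw_i/\Pi\le1$. Since $\sum_e\pi_ex_e^2=\sum_iw_i\alpha_i$, we have
$$V:=\sum_e\pi_eE[(x_e-u)^2]=\sum_iw_i\,(E[\alpha_i]-u).$$
By (3), the term of link 1 alone gives $V\ge K(K-2)^2$.

Let $\delta=K^{-1/3}$, and call a job *light* if $w_i\le1/(1-\delta)$. Applying (2) with $I$ and $J$ equal to the set of all links gives $E[\alpha_i]-u\le w_in/\Pi$. So the light jobs contribute at most $n/(1-\delta)$ to $V$.

By (3), every link faster than $1/(1-\delta)$ has $E[x_e]\ge K^{2/3}$. These links therefore have total speed at most $V/(K^{2/3}-1)^2$. By Property 2.3 this also bounds the total weight of the jobs that are not light, and each of them has $E[\alpha_i]\le K$. Thus
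$$V\le\frac n{1-\delta}+\frac{K}{(K^{2/3}-1)^2}\,V.$$
The coefficient of $V$ on the right tends to zero, so $K(K-2)^2\le V\le(1+o(1))n$. ∎

### 3.3 Internal regret recovers the price of anarchy

**Theorem 3.3.** *Let $\lambda\ge2$ be an integer and $h=\lceil\log_\lambda n\rceil$. There is a partition of the links into at most $h+1$ parts, depending only on $\lambda$ and the speeds, with the following property. If all players use it, every stable distribution has*
$$\gamma\le\Big(h+1+\sqrt{(8\lambda+154)h}\Big)\mathbf{OPT}.$$

We defer the proof to the appendix. The argument of [7] uses the fact that, in a Nash equilibrium, a job's own choice tells her nothing about the load that others put on a link. This fails under correlation. We instead treat the average latencies of nested sets of fast links as vectors in $L^2$, and bound the differences between their norms.

**Corollary 3.4.** *For $q\ge2$ we have $\mathrm{PoTA}_q(n)=O(q+\sqrt q\,n^{1/(2q-2)})$. Moreover, there is $q_0=(1+o(1))\ln n/\ln\ln n$ such that for all $q\ge q_0$, and in particular under no internal regret,*
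$$\mathrm{PoTA}_q(n)=(1+o(1))\frac{\ln n}{\ln\ln n}.$$

*Proof.* For the first claim take $\lambda=\lceil n^{1/(q-1)}\rceil$, so that $h\le q-1$. For the second take $\lambda=\lceil\ln n/(\ln\ln n)^2\rceil$ and $q_0=h+1$. Then $h=(1+o(1))\ln n/\ln\ln n$ and $\lambda=o(h)$. Proposition 3.1 gives the matching lower bound, since a Nash equilibrium is stable for all partitions. ∎

### 3.4 A few parts do not suffice

The play in Theorem 3.2 stops being stable once the fast link has a part of its own. With many speeds, however, no small partitions work.

**Theorem 3.5.** *For all $n\ge2$ and $q\ge1$,*
$$\mathrm{PoTA}_q(n)\ge\frac{n^{1/(8q)}}{64\sqrt q}.$$

The proof, which we defer to the appendix, uses $2q+1$ classes of links. Whatever the partitions are, there is a class in which most links share a part, for many small jobs, with slower links of far greater total speed. Those jobs earn negative regret on the slower links and spend it on congesting that class.

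**Corollary 3.6.** *For large $n$ and $1\le q\le\ln n/(8\ln\ln n)$,*
$$n^{1/(16q)}/64\ \le\ \mathrm{PoTA}_q(n)\ \le\ O(n^{2/q}).$$
*A polylogarithmic price requires $\Omega(\log n/\log\log n)$ parts.*

*Proof.* In this range $n^{1/q}\ge(\ln n)^8\ge q^8$. The bounds now follow from Theorems 3.2 and 3.5 and Corollary 3.4. The last claim follows from the lower bound. ∎

## 4 Related links with makespan social cost

On two links, external and internal regret coincide. On three links, the gap between them is already unbounded.

**Theorem 4.1.** *For every $n\ge3$, the price of total anarchy for the makespan on $n$ related links is unbounded.*

*Proof.* Let $m\ge3$. Take two links of speed 1 and one of speed $2/m^2$. There is one job of weight 1, and there are $m$ jobs of weight $1/(2m)$. Then $\mathbf{OPT}=1$.

The large job takes a uniformly random fast link. A uniformly random small job takes the slow link, and the remaining small jobs take the other fast link. The slow link always has latency $m/4$.

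The large job pays 1, which is the least she can pay. A small job pays at most $\frac1m\cdot\frac m4+\frac12=\frac34$ in expectation. On the slow link she would pay at least $m/4\ge3/4$. On a fixed fast link she would pay at least
$$\frac1{2m}+\frac12\Big(1+\frac{m-2}{2m}\Big)=\frac34.$$
So nobody has external regret, and $m$ is arbitrary. ∎

For the upper bounds here and in the next section we use a standard estimate, in the manner of [1].

**Lemma 4.2.** *If $\mathbf{OPT}=1$ and there is no external regret, then $Q:=\sum_e\pi_eE[x_e^2]\le3\Pi$.*

*Proof.* Compare each player with her optimal link $\sigma_i$ and apply Cauchy–Schwarz:
$$Q=\sum_iw_iE[\alpha_i]\le\sum_iw_i(E[x_{\sigma_i}]+1)\le\sum_e\pi_e(E[x_e]+1)\le\sqrt{\Pi Q}+\Pi.$$
This implies $Q\le3\Pi$. ∎

**Theorem 4.3.** *Under no internal regret, the worst ratio of expected makespan to* **OPT** *on $n$ related links lies between $\lfloor\sqrt n\rfloor$ and $\sqrt{10n}$.*

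*Proof.* Call a link *slow* if $\pi_e\le\Pi/(2n)$. Whenever job $i$ is on a slow link $e$, we have $w_in/\Pi\le x_e/2$. So (2), with $I=\{e\}$ and $J$ the set of all links, gives
$$E[\mathbf 1\{a_i=e\}\,x_e]\le E[\mathbf 1\{a_i=e\}(1+x_e/2)].$$
Multiplying by $w_i/\pi_e$ and summing over $i$ yields $E[x_e^2]\le2E[x_e]$, and hence $E[x_e^2]\le4$. By Lemma 4.2, the sum of $E[x_e^2]$ over the other links is at most $6n$. Therefore $(E[\max_ex_e])^2\le\sum_eE[x_e^2]\le10n$.

The lower bound is a symmetrized form of the example in [3] (see also [13]). Take $n$ unit jobs and $n$ unit-speed links. Choose a uniformly random profile with $h=\lfloor\sqrt n\rfloor$ jobs on one link and every other job alone. Given her link, a job expects $c=h(h-1)/n$ other jobs there, and $(n-1-c)/(n-1)$ on each other link. The latter is at least $c$ because $h(h-1)\le n-1$. ∎

## 5 Identical links with restricted assignment

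Now let all speeds be 1, and let each job have her own set of permitted links. Both **OPT** and the deviations in (1) respect these sets. Lemma 4.2 still holds, with $\Pi=n$. The pure price of anarchy has the same order as on related links [2], but here even internal regret does not recover it.

**Theorem 5.1.** *On $n$ identical links with restricted assignment, the worst ratio $\gamma/\mathbf{OPT}$ is $\Theta(\sqrt n)$ under no external regret and $\Theta(n^{1/3})$ under no internal regret. The lower bounds use only unit weights.*

We defer the proof to the appendix.

## 6 Conclusions

On parallel links of different speeds, external regret does not give the guarantees of Nash equilibrium, even for the average latency of an individual job. For that objective, internal regret restores the Nash guarantee asymptotically, and $\Theta(\log n/\log\log n)$ separate regret accounts are necessary and sufficient. We have not determined the constant in the exponent of $\mathrm{PoTA}_q(n)=n^{\Theta(1/q)}$ for fixed $q\ge2$.

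## References

[1] B. Awerbuch, Y. Azar, and A. Epstein. The price of routing unsplittable flow. In *STOC*, 2005.

[2] B. Awerbuch, Y. Azar, Y. Richter, and D. Tsur. Tradeoffs in worst-case equilibria. *Theoretical Computer Science*, 361, 2006.

[3] A. Blum, M. Hajiaghayi, K. Ligett, and A. Roth. Regret minimization and the price of total anarchy. In *STOC*, 2008.

[4] A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research*, 8, 2007.

[5] M. Bradonjić, G. Ercal, A. Meyerson, and A. Roytman. The price of mediation. *Discrete Mathematics and Theoretical Computer Science*, 16(1), 2014.

[6] Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, and W. Zheng. Proximal regret and proximal correlated equilibria: A new tractable solution concept for online learning and games. arXiv:2511.01852, 2025.

[7] A. Czumaj and B. Vöcking. Tight bounds for worst-case equilibria. *ACM Transactions on Algorithms*, 3(1), 2007.

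[8] L. Epstein and R. van Stee. The price of anarchy on uniformly related machines revisited. *Information and Computation*, 212, 2012.

[9] M. Feldman, B. Lucier, and N. Nisan. Correlated and coarse equilibria of single-item auctions. In *WINE*, 2016.

[10] R. Feldmann, M. Gairing, T. Lücking, B. Monien, and M. Rode. Nashification and the coordination ratio for a selfish routing game. In *ICALP*, 2003.

[11] D. Foster and R. Vohra. Calibrated learning and correlated equilibrium. *Games and Economic Behavior*, 21, 1997.

[12] A. Greenwald and A. Jafari. A general class of no-regret learning algorithms and game-theoretic equilibria. In *COLT*, 2003.

[13] R. Kleinberg, G. Piliouras, and É. Tardos. Multiplicative updates outperform generic no-regret learning in congestion games. In *STOC*, 2009.

[14] E. Koutsoupias and C. Papadimitriou. Worst-case equilibria. In *STACS*, 1999.

[15] G. Piliouras, I. Gemp, S. Liu, and L. Marris. Paradoxes of game theoretic equilibria and price of anarchy. arXiv:2607.11752, 2026.

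[16] T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62(5), 2015.

[17] T. Roughgarden and F. Schoppmann. Local smoothness and the price of anarchy in splittable congestion games. *Journal of Economic Theory*, 156, 2015.

[18] Y. Viossat and A. Zapechelnyuk. No-regret dynamics and fictitious play. *Journal of Economic Theory*, 148, 2013.

## A Proofs

### Proof of Theorem 3.3

**The partition.** We define prefixes $J_t=\{1,\dots,m_t\}$ and write $\Pi_t=\pi(J_t)$, $U_t=U_{J_t}$ and $v_t=v_{J_t}$. Set $m_0=1$. If $m_{t-1}<n$, let $m_t$ be the least $m\le n$ such that
$$m\ge\lambda m_{t-1}\quad\text{and}\quad\pi(\{1,\dots,m\})\ge2\Pi_{t-1}.$$
If there is no such $m$, let $m_t=n$. Stop at the index $R$ with $m_R=n$. The parts are $J_0$ and the sets $J_t\setminus J_{t-1}$.

Both displayed conditions hold for $m=m_t$ when $1\le t<R$. So $\lambda^{R-1}<n$, which gives $R\le h$, and
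$$\Pi_t\le2^{t-r}\Pi_r\qquad(0\le t\le r<R). \tag{4}$$

Define weight thresholds as follows. Set $\theta_0=v_0=\pi_1$. For $t\ge1$, set $\theta_t=v_t$ if $\Pi_t\le3\Pi_{t-1}$, and $\theta_t=v_{t-1}$ otherwise.

**Lemma A.1.** *For $1\le t\le R$:*

1. *The jobs heavier than $\theta_t$ have total weight at most $3\Pi_{t-1}$.*
2. $\sum_{i:\,v_t<w_i\le\theta_t}w_i^2/v_t\le\lambda\Pi_{t-1}$.

*Proof.* Every link faster than $v_s$ lies in $J_s$. By Property 2.3, the jobs heavier than $v_s$ therefore weigh at most $\Pi_s$ in total. Taking $s=t$ or $s=t-1$ proves the first claim.

The sum in the second claim is empty unless $\Pi_t>3\Pi_{t-1}$. In that case the first $m_t-1$ links have total speed above $2\Pi_{t-1}$, because $\pi_{m_t}\le\Pi_{t-1}$. The choice of $m_t$ then forces $m_t-1<\lambda m_{t-1}$. So the sum is at most $\Pi_tv_{t-1}/v_t=m_tv_{t-1}\le\lambda\Pi_{t-1}$. ∎

**Comparing consecutive prefixes.** Let $f_t=\sqrt{E[U_t^2]}$ and $d_t=\sqrt{E[(U_t-U_{t+1})^2]}$.

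**Lemma A.2.** *For $0\le r<R$,*
$$f_r^2-f_{r+1}^2+d_r^2\le2f_r+4\lambda+6\sum_{t=0}^r2^{t-r}d_t.$$

*Proof.* Let $t(i)$ be the largest $t\le r+1$ with $w_i\le\theta_t$. It exists because $w_i\le\theta_0$. Apply (2) with $I=J_r$ and $J=J_{t(i)}$, multiply by $w_i$, and sum over the players:
$$E\Big[\sum_{e\in J_r}\pi_ex_e^2\Big]\le E\Big[\sum_{i:a_i\in J_r}w_iU_{t(i)}\Big]+E\Big[\sum_{i:a_i\in J_r}\frac{w_i^2}{v_{t(i)}}\Big].$$
We bound the three sums in each profile. The jobs on $J_r$ have total weight $\Pi_rU_r$. By convexity, the sum on the left is at least $\Pi_rU_r^2$.

In the last sum, a job with $w_i\le v_{t(i)}$ contributes at most $w_i$. The other jobs contribute at most $\sum_{t=1}^{r+1}\lambda\Pi_{t-1}\le2\lambda\Pi_r$ together, by Lemma A.1 and (4). So the last sum is at most $\Pi_r(U_r+2\lambda)$.

For the middle sum, use $U_{t(i)}\le U_{r+1}+\sum_{t=t(i)}^r|U_t-U_{t+1}|$. For $t\le r$, a job with $t(i)\le t$ is heavier than $\theta_{t+1}$. Such jobs have total weight at most $3\Pi_t\le3\cdot2^{t-r}\Pi_r$. So the middle sum is at most
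$$\Pi_r\Big(U_rU_{r+1}+3\sum_{t=0}^r2^{t-r}|U_t-U_{t+1}|\Big).$$

Divide by $\Pi_r$, and use $E[U_r]\le f_r$ and $E|U_t-U_{t+1}|\le d_t$. This gives
$$E[U_r(U_r-U_{r+1})]\le f_r+2\lambda+3\sum_{t=0}^r2^{t-r}d_t.$$
Twice the left side equals $f_r^2-f_{r+1}^2+d_r^2$. ∎

**Solving the recurrence.** The terms $d_r^2$ on the left will absorb the terms $d_t$ on the right. For $0\le r\le R$ define
$$p_r=\sum_{t<r}2^{t-r}d_t^2,\qquad g_r=\sqrt{\max(f_r^2-p_r,\,0)}.$$
Then $d_r^2=2p_{r+1}-p_r$, and in particular $p_r\le2p_{r+1}$. Since $6d\le d^2/4+36$, the last term in Lemma A.2 is at most $p_{r+1}/2+72$. Hence
$$f_r^2-p_r\le(f_{r+1}^2-p_{r+1})+2f_r-\frac{p_{r+1}}2+4\lambda+72.$$
We also have
$$2f_r\le2g_r+2\sqrt{p_r}\le2g_r+\frac{p_r}4+4\le2g_r+\frac{p_{r+1}}2+4.$$
Together these give $f_r^2-p_r\le g_{r+1}^2+2g_r+4\lambda+76$. The right side is positive, so it bounds $g_r^2$ as well. With $c=4\lambda+77$ we conclude that
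$$g_r\le1+\sqrt{g_{r+1}^2+c}.$$

Let $b=\sqrt{cR/2}\ge1$. Since $J_R$ contains all links, $g_R\le f_R\le1\le b$. If $g_{r+1}\le y$ for some $y\ge b$, then $g_r\le y+1+c/(2b)$. By induction,
$$f_0=g_0\le b+R+\frac{cR}{2b}=R+\sqrt{2cR}.$$
Finally, no player has external regret against link 1, so $\gamma\le E[x_1]+1\le f_0+1$. The theorem follows from $R\le h$. ∎

### Proof of Theorem 3.5

Let $z=n^{1/(8q)}/(16\sqrt q)$. We must show that the price is at least $z/4$. A game with one job has price 1, so we may assume $z\ge4$. Set
$$K=\lfloor z\rfloor,\quad L=2q,\quad\epsilon=\frac1{2L},\quad\Lambda=2^{10}K^2L,\quad\eta=\frac1{4KL},\quad\rho=\frac\Lambda\eta=2^{12}K^3L^2.$$

**The game.** For $0\le t\le L$, class $C_t$ has $n_t=2L(K\rho)^t$ links of speed $K^{-t}$. Thus $\pi(C_{t+1})=\rho\,\pi(C_t)$. The number of these links is at most
$$4L(K\rho)^L\le(4K\rho)^L=(2^{16}K^4q^2)^{2q}\le n.$$
Make the remaining links so slow that any job would pay at least $K+1$ on them.

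For each $t$ there are $(1-\epsilon)n_t$ *large jobs of type $t$*, each of weight $y_tK^{-t}$, where $y_t=2-t/L\in[1,2]$. There are also $N=\epsilon n_L$ *small jobs* of weight $K^{-L}/4$. Their total weight is $Z=\epsilon\,\pi(C_L)/4$. Every job can have her own link, with type $t$ in $C_t$ and the small jobs in $C_L$. So $\mathbf{OPT}\le2$.

Fix arbitrary partitions with at most $q$ parts each. It suffices to find a stable distribution with $\gamma\ge K$, since $K/2\ge z/4$.

**Choosing a class.** For $r<L$ let $B_r=C_{r+1}\cup\dots\cup C_L$. Call a link $e\in C_r$ *open* to a small job if her part $P$ containing $e$ satisfies
$$\pi(P\cap B_r)\ge\Lambda\,\pi(P\cap C_r). \tag{5}$$

**Lemma A.3.** *For some $r<L$, all but at most a $1/(4K)$ fraction of the links in $C_r$ are open to at least $N/4$ small jobs.*

*Proof.* Say that a part $P$ *blocks* $r$ if (5) fails and $\pi(P\cap C_r)\ge\eta\,\pi(C_r)$. If $P$ blocks $r'$ and $r<r'$, then
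$$\pi(P\cap B_r)\ge\eta\,\pi(C_{r'})\ge\eta\rho\,\pi(C_r)\ge\Lambda\,\pi(P\cap C_r),$$
so $P$ does not block $r$. Each part therefore blocks at most one index, and each small job blocks at most $q$ of the $2q$ indices.

Hence there is an index $r$ and a set $G$ of at least $N/2$ small jobs, none of whose parts blocks $r$. For each job in $G$, at most a $q\eta$ fraction of $C_r$ is not open to her. A link open to fewer than $N/4$ small jobs fails to be open to more than half of $G$. Such links thus form at most a $2q\eta=1/(4K)$ fraction of $C_r$. ∎

Fix this $r$, and write $B=B_r$ and $F=C_0\cup\dots\cup C_r$. Let $X\subseteq C_r$ be the set of links open to at least $N/4$ small jobs. Then
$$\pi(F\setminus X)\le\Big(\frac1{4K}+\frac2\rho\Big)\pi(C_r)\le\frac{\pi(C_r)}{2K}. \tag{6}$$

**The distribution.** We place the jobs in three steps.

1. *Large jobs of type at most $r$ are placed deterministically.* Put the jobs of each type $t<r$ on distinct links of $C_t$. Then add to each link of $F\setminus X$ as many jobs of type $r$ as fit with latency at most $K$. By (6) this uses weight at most $\pi(C_r)/2$, while type $r$ has total weight at least $3\pi(C_r)/4$, so some jobs remain. Every link of $C_r\setminus X$ received at least one job, so at most $|X|$ remain. Put them on distinct links of $X$.

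2. *Large jobs of type $t>r$* take distinct links of $C_t$ uniformly at random, independently for each $t$. Call the unoccupied links of $B$ *vacant*. Their total speed is always $\epsilon\,\pi(B)$.

3. *Small jobs* choose independently, given the outcome of step 2. A small job takes each link $e\in X$ that is open to her with probability $\beta_e$, where $\beta_e$ is the constant that makes $E[x_e]=K$. With the remaining probability she takes a vacant link, chosen in proportion to speed.

The small jobs to whom $e\in X$ is open weigh at least $Z/4$ in total. Therefore
$$\beta_e\le\frac{4K\pi_e}Z=\frac{32KL\,\pi_e}{\pi(C_L)},\qquad\sum_{e\in X}\beta_e\le\frac{32KL}\rho\le\frac12, \tag{7}$$
and step 3 is well defined.

A large job on $X$ pays $K$ in expectation, so $\gamma\ge K$. It remains to prove stability. We use two facts about $F$. Every link of $F$ has expected latency at least $K-2\ge2$. Also, for every player, the loads that the others put on $F$ are independent of her own action.

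**Large jobs have no internal regret.** A job of type at most $r$ uses a single link and pays at most $K$ in expectation. On another link of $F$ she would pay more than $K$, by the filling rule in step 1 or by the choice of $\beta_e$. Outside $F$, her own weight alone would cost at least $K$.

A job of type $t>r$ is always alone and pays $y_t$. Condition on her link. On a link of the same or lower speed she would pay at least $y_t$. On $F$ she would pay at least 2 in expectation. On a class $t'$ with $r<t'<t$ she would pay in expectation at least
$$(1-\epsilon)y_{t'}\ge y_{t'}-1/L\ge y_t.$$

**Small jobs have no regret on any part.** Fix a small job $i$. Conditioning on $a_i=e\in X$ does not affect the other players. Conditioning on $a_i=e\in B$ affects them only by conditioning step 2 on $e$ being vacant. Given $a_i=e$, we therefore have the following bounds in expectation.

- If $e\in B$, she pays at most $Z/(\epsilon\,\pi(B))+1/4\le1/2$.
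- If $e\in X$, she pays at most $K+1/4$.
- On any link other than $e$ she would pay at least $3/4$. Such a link in $B$ holds a large job with probability at least $1-\epsilon\ge3/4$, and a link outside $B$ would cost at least 2.

Fix a part $P\in\mathcal P_i$ and a deviation $e^*$. Her conditional regret is at most $-1/4$ on each link of $B\setminus\{e^*\}$, at most $K$ on each link of $X$, and zero on $e^*$. If she never uses a link of $P\cap X$, this proves (1).

Otherwise $P$ meets $C_r$ and satisfies (5). Any single link of $B$ then has speed at most $\pi(P\cap C_r)\le\pi(P\cap B)/2$. So removing $e^*$ from $P\cap B$ leaves at least half of its speed. By (7), each $e\in B$ has
$$\Pr[a_i=e]\ge\frac{\pi_e}{2\pi(B)}\ge\frac{\pi_e}{4\pi(C_L)}.$$
The left side of (1) is thus at most
$$K\cdot\frac{32KL\,\pi(P\cap C_r)}{\pi(C_L)}-\frac14\cdot\frac{\pi(P\cap B)/2}{4\pi(C_L)}=\frac{\Lambda\,\pi(P\cap C_r)-\pi(P\cap B)}{32\,\pi(C_L)}\le0.\qquad∎$$

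### Proof of Theorem 5.1

**Upper bounds.** Let $e$ be a link of largest expected latency $\mu=E[x_e]$. Comparing each player with $\sigma_i$ gives $\gamma\le\mu+1$. Under no external regret, Lemma 4.2 gives $\mu\le\sqrt{3n}$.

Under no internal regret, compare each player's use of $e$ with $\sigma_i$ and apply Cauchy–Schwarz:
$$\mu^2\le E[x_e^2]\le E\Big[\sum_{i:a_i=e}w_i(1+x_{\sigma_i})\Big]\le\mu+\sqrt{\mu\cdot E\Big[\sum_iw_ix_{\sigma_i}^2\Big]}\le\mu+\sqrt{3n\mu}.$$
The last step uses Lemma 4.2 and the fact that every link has optimal load at most 1. If $\mu\ge1$, it follows that $(\mu-1)^3\le\mu(\mu-1)^2\le3n$.

**Lower bounds.** Assume $n\ge8$. Both games have unit jobs, one *hub* link and $m=n-1$ *ordinary* links. One job is permitted only on the hub.

For external regret, add $m$ jobs permitted everywhere, so that $\mathbf{OPT}=1$. Let $K$ be the largest integer with $K^2+K+1\le m$. A uniformly random set of $K$ of these jobs takes the hub, and the others take distinct ordinary links uniformly at random. Each pays $1+K^2/m\le2$ in expectation. She would pay at least 2 on the hub, and at least $1+(m-K-1)/m\ge1+K^2/m$ on a fixed ordinary link. So there is no external regret, and the job confined to the hub pays $K+1=\Omega(\sqrt n)$.

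For internal regret, let $K=\lfloor n^{1/3}\rfloor\ge2$. Give each ordinary link a *resident* job, permitted on that link and on the hub. Add $m$ *roaming* jobs, permitted on all ordinary links. Then $\mathbf{OPT}=2$.

Choose a set $Y$ of $K$ ordinary links. Their residents take the hub, and the other residents stay on their own links. Put $K$ roaming jobs on each link of $Y$, and put the other roaming jobs on distinct ordinary links outside $Y$. Make all of these choices uniformly at random.

A resident on the hub pays $K+1$ and would pay the same on her own link. A resident on her own link pays at most 2 and would pay $K+2$ on the hub.

Given her link, a roaming job expects $c=1+K^2(K-2)/m$ other jobs there. By symmetry she expects $(2m-K-1-c)/(m-1)$ jobs on each other ordinary link. This is at least $c$ exactly when $K^2(K-2)+K+1\le m$, which follows from $m\ge K^3-1$ and $K\ge2$. So there is no internal regret, and the job confined to the hub pays $K+1\ge n^{1/3}$. ∎
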